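\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\An}{\mathit{An}}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\Fa}{\mathit{Fa}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\indep}{\perp\!\!\!\perp}
\setlist[enumerate]{label=(\roman*),nosep}

\title{Complete and optimal sequences of eliminations\\ for the summations of interventional queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
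\noindent Lodato, Hiranandani and Iyer (LHI) remove summations from the formulas of the ID algorithm by joins and insertions, and prove their procedure complete for one elimination at a time. One elimination can block another, and the remedy they suggest is a search through up to $k!$ orders of the $k$ summation variables. We prove completeness for whole sequences of eliminations. For every atomic expression of ID, a graphical criterion describes the sets of variables that some sequence eliminates. On a graph with $n$ vertices, a procedure running in time $O(n^3)$ eliminates any prescribed such set, and in particular removes all the summations whenever some order does. For the outer summation of ID, the sets that can be left are exactly the vertex multicuts of an explicit network. The least number $r$ of summations is then attained by one maximum flow when there is one treatment, and in time $r^{O(r)}n^{O(1)}$ in general. With two treatments the minimisation is NP-hard.
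\end{abstract}

\section{Introduction}

When the effect of an intervention is identifiable from a causal diagram $G$, the ID algorithm \cite{sp} writes it in terms of the observational distribution $P$. Its output is made of conditional distributions $P(h\mid C)$, called \emph{terms} with \emph{head} $h$, and it often contains more summations than the effect requires. Tikka and Karvanen \cite{tk} showed how to remove some of them from an \emph{atomic expression}, that is, a sum of a product of terms. A variable is \emph{eliminated} by joining terms through the chain rule, inserting missing factors where necessary, and marginalising the resulting joint distribution.

LHI \cite{lhi} replaced the searches of that method by direct tests. Their main result is that the new procedure eliminates a given variable from a given expression whenever joins and insertions can \cite[Corollary~6.1]{lhi}. This does not extend to a \emph{run}, a sequence of eliminations, and they leave the study of runs open \cite[Appendix~A.3]{lhi}.

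The loss can be large. Take the graph with edges $x\leftarrow w_i\to z$ for $i=1,\dots,m$ and $x\to y\leftarrow z$. The output of ID is
\begin{equation}\label{eq:intro}
P(y\mid\hat x)=\sum_{w_1,\dots,w_m,z}P(w_1)\cdots P(w_m)\,P(z\mid w_1,\dots,w_m)\,P(y\mid x,z).
\end{equation}
LHI try the last summation variable first. In every topological order they therefore eliminate $z$, after which none of the other $m$ summations can be removed. Eliminating the $w_i$ instead gives $\sum_zP(z)P(y\mid x,z)$. Their order can also stop short when all the summations are removable (Example~\ref{ex:all}).

We extend completeness from single eliminations to runs. Every expression met along a run is described by two sets of vertices, and an elimination is a simple operation on these sets (Section~\ref{sec:state}). It follows that any run can be rearranged into two phases. The first deletes vertices greedily, and in the second the order is irrelevant. This gives a criterion for the sets that runs eliminate (Theorem~\ref{thm:main}) and a procedure that is complete over all orders (Theorem~\ref{thm:proc}). The procedure takes $O(n^3)$ elementary steps, whereas the bound of \cite[Proposition~5.2]{lhi} for a single order is $O(k^2n^3)$ d-separation tests. Section~\ref{sec:opt} finds the runs that leave the fewest summations, and states lower bounds that are proved in the appendix.

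Minimum cuts are a known tool for finding d-separators \cite{acid} and adjustment sets \cite{zander,smucler}, and our result for one treatment carries that idea over to the outer summation of ID. Variables have also been removed from identification formulas by pruning the graph \cite{pruning}, and by discarding those that are uninformative for efficient estimation \cite{guo}. These works do not determine what sequences of eliminations can achieve.

\section{Setting, runs and c-expressions}\label{sec:setting}

We keep the assumptions of \cite{lhi}. The diagram $G$ has directed and bidirected edges on a set $V$ of $n$ vertices, a topological order $<$ is fixed, and $P$ is positive and faithful to $G$. The \emph{top} of a set is its last vertex, and $W_{<w}$, $W_{\le w}$ denote initial segments of $W$. Ancestors and descendants are taken in $G$ unless stated otherwise. The set $\An(B)$ includes $B$, and $\Fa(B):=B\cup\Pa(B)$.

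An atomic expression has a set $S$ of $k$ summation variables, each of which is a head. The heads are distinct, and each term is conditioned on variables below its head. Each term is also \emph{minimal}: no condition can be dropped without changing it.

Let $s\in S$. The terms that contain $s$ are called \emph{participating}; let $W$ be the set of their variables. By \cite[Lemma~4.1, Proposition~5.1 and Corollary~6.1]{lhi}, joins and insertions eliminate $s$ if and only if
\begin{enumerate}[label=(\alph*)]
\item $h\indep W_{<h}\setminus C\mid C$ for every participating term $P(h\mid C)$, and
\item $m\indep s\mid W_{<m}\setminus\{s\}$ for every $m\in W$ above $s$ that heads no participating term.
\end{enumerate}
The elimination deletes the term of $s$ and replaces every other participating term by the minimal form of $P(h\mid W_{<h}\setminus\{s\})$. The new product equals the sum over $s$ of the old one. We take this rule as the definition of an elimination.

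A run may stop at any point. A set $T\subseteq S$ is \emph{reachable} if some run eliminates exactly the variables of $T$.

\begin{lemma}\label{lem:path}
Two runs that eliminate the same set end with the same expression. Hence the reachable sets of any atomic expression can be listed in time $2^kn^{O(1)}$.
\end{lemma}

\begin{proof}
The two final products have the same heads and the same value. The last head occurs only in its own term, so summing over it shows that the products of the other terms agree. By division and induction, the terms agree one by one as functions. If $P(h\mid C)=P(h\mid C')$, any condition in $C\setminus C'$ or in $C'\setminus C$ can be dropped, so minimality gives $C=C'$. It therefore suffices to store one expression for each reachable set and to try every variable on it.
\end{proof}

Summing a variable out makes it latent, and its outgoing edges then act like bidirected edges. The next definition expresses this idea, which underlies the latent projection \cite{vp}, while keeping the summed vertices in the graph.

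\begin{definition}
Let $U\subseteq V$. A \emph{$U$-edge} is a bidirected edge, or a directed edge with its tail in $U$. The \emph{$U$-components} of a set $A$ are its connected components under the $U$-edges with both ends in $A$, directions being ignored. A set $B$ is \emph{$U$-closed} if no $U$-edge joins $B$ to $\An(B)\setminus B$.
\end{definition}

The $\emptyset$-components are the usual c-components, and we say \emph{closed} for $\emptyset$-closed. For $w\in W\subseteq V$ put $\overline W:=V\setminus W$ and
\[
\Gamma(w,W):=\text{the $\overline W$-component of $w$ in }\An(W_{\le w}),\qquad
\beta(w,W):=\bigl(\Fa(\Gamma(w,W))\cap W\bigr)\setminus\{w\}.
\]
The following lemma is the Markov blanket of \cite{tp,rich} for a marginal of $P$. We prove the form that we need.

\begin{lemma}\label{lem:beta}
For $C\subseteq W_{<w}$, the independence $w\indep W_{<w}\setminus C\mid C$ holds if and only if $\beta(w,W)\subseteq C$. In particular, the unique minimal form of $P(w\mid W_{<w})$ is $P(w\mid\beta(w,W))$.
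\end{lemma}

\begin{proof}
Replace each bidirected edge by a latent parent of its ends, and let $A=\An(W_{\le w})$. Call a vertex hidden if it is latent or lies in $A\setminus W$. By the moralisation criterion \cite{laur}, the independence is separation by $C$ in the moral graph of $A$ and its latent parents. It thus holds exactly when $C$ contains every vertex of $W_{<w}$ that is joined to $w$ by a path with hidden interior.

The moral graph is a union of cliques, one for each $v\in A$, consisting of $v$ and its observed and latent parents. The vertex $w$ lies only in its own clique. The cliques of two vertices share a hidden vertex exactly when these vertices are joined by a $\overline W$-edge or have a common parent in $A\setminus W$. In the latter case two $\overline W$-edges connect them inside $A$. So the cliques reached from $w$ through hidden vertices are those of the members of $\Gamma(w,W)$, which proves the claim.
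\end{proof}

Consequently, condition (a) says that $\beta(h,W)\subseteq C$, and condition (b) says that $s\notin\beta(m,W)$.

\begin{definition}\label{def:cexp}
Let $H\subseteq V$ be a set all of whose c-components are closed. For $h\in H$, let $B_h$ be the c-component of $h$ in $H_{\le h}$, and let $C_h:=\Fa(B_h)\setminus\{h\}$. A \emph{c-expression} is an expression
\[
\sum_S\ \prod_{h\in H\setminus O}P(h\mid C_h),\qquad O\subseteq H,\quad S\subseteq H\setminus O.
\]
The vertices of $O$ are called \emph{omitted}.
\end{definition}

Every atomic expression of ID is a c-expression. For the query $P(Y\mid\hat X)$, let $D$ be the set of ancestors of $Y$ in the graph without $X$. The output is a sum over $D\setminus Y$ of a product with one formula for each c-component of $D$ \cite[Theorem~2.4 and Proposition~2.5]{traj}. In each formula, terms of $P$ are formed only once. They are the terms $P(h\mid A_{<h})$, where $A$ is an ancestral set and $h$ ranges over a c-component $B$ of $A$. This $B$ is closed, and by Lemma~\ref{lem:beta} the minimal terms are $P(h\mid C_h)$. If the c-component of $D$ is closed, it equals $B$ and its formula is the product of these terms. Otherwise line~7 of ID is used, and the formula is built from that product by sums and ratios. An atomic expression therefore takes its terms either from one such $B$ or from the closed c-components of $D$.

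Omitted vertices allow for the partial products that remain after cancellation within one of these formulas \cite[Proposition~3.4]{traj}. Taking $H=V$, we also cover every sum of a product of factors $P(h\mid V_{<h})$.

\section{The state of a run}\label{sec:state}

This section describes an elimination without reference to the terms. Let $U\subseteq L\subseteq V$. We think of $L$ as the vertices that still contribute to the expression, and of $U$ as those among them that have been summed out. The $U$-components of $L$ are called \emph{blocks}. A \emph{$U$-path} is a directed path in $L$, possibly of length zero, made of $U$-edges; it lies inside one block. For $h\in L\setminus U$ define
\begin{align*}
L_h&:=\{v:\text{ a $U$-path leads from $v$ to }(L\setminus U)_{\le h}\},\\
B(h)&:=\text{the $U$-component of $h$ in }L_h,\qquad C(h):=\Fa(B(h))\setminus(U\cup\{h\}).
\end{align*}
The set $B(h)$ lies in the block of $h$, and $C(h)$ lies below $h$.

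\begin{definition}
The pair $(L,U)$ is a \emph{state} if every vertex of $U$ has a child in $L$ and every block is $U$-closed. Its \emph{terms} are $P(h\mid C(h))$, for $h\in L\setminus U$.
\end{definition}

In a state, a $U$-path leads from every vertex of $L$ to $L\setminus U$. Hence the top $h$ of a block $B$ lies outside $U$, and $B(h)=B$. For a c-expression, $(H,\emptyset)$ is a state with $B(h)=B_h$ and $C(h)=C_h$.

\begin{lemma}\label{lem:closed}
Let $U\subseteq L$, let $B$ be a $U$-closed union of blocks, and let $w\in W:=\Fa(B)\setminus U$.
\begin{enumerate}
\item If $v\in B$ is an ancestor of $w$, a $U$-path leads from $v$ to $(B\setminus U)_{\le w}$.
\item If $w\in B$, then $\beta(w,W)=C(w)$.
\item If $w\notin B$, then $\Gamma(w,W)\subseteq\An(B)\setminus B$.
\end{enumerate}
In particular, the terms of a state are minimal.
\end{lemma}

\begin{proof}
A directed path from $v$ to $w$ lies in $\An(B)$ and ends outside $U$. Up to its first vertex outside $U$ it consists of $U$-edges, which cannot leave $B$. This proves (i).

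Let $A=\An(W_{\le w})\subseteq\An(B)$. A directed edge that touches $B$ has its tail in $\Fa(B)$, where lying outside $W$ means lying in $U$. So the $\overline W$-edges that touch $B$ are exactly the $U$-edges that touch $B$, and none of them joins $A\cap B$ to $A\setminus B$. This proves (iii). It also shows, for $w\in B$, that $\Gamma(w,W)$ is the $U$-component of $w$ in $A\cap B$.

By (i), applied to the vertices of $W_{\le w}$, we have $A\cap B\subseteq L_w$. Conversely, a $U$-path from $B$ to $(L\setminus U)_{\le w}$ stays in $B$, and so ends in $W_{\le w}$. Thus $A\cap B=L_w\cap B$. As $B$ is a union of blocks, $\Gamma(w,W)=B(w)$, and (ii) follows. Minimality follows from Lemma~\ref{lem:beta}, taking a single block for $B$.
\end{proof}

\begin{proposition}[One elimination]\label{prop:step}
Let $(L,U)$ be a state, and let $O$ contain no vertex of $U$ and no top of a block. Consider the product of the terms of the state with heads outside $O$, and let $s$ be one of these heads. Put $U':=U\cup\{s\}$, and let $B^*$ be the $U'$-component of $s$ in $L$.
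\begin{enumerate}
\item The variable $s$ can be eliminated if and only if $B^*$ is $U'$-closed and $s\notin C(o)$ for every $o\in L\cap O$.
\end{enumerate}
Suppose that it can. Let $\Delta\subseteq U'$ be the set of vertices of $L$ from which no $U'$-path leads to $L\setminus U'$.
\begin{enumerate}[resume]
\item $\Delta\subseteq B^*$, and no vertex of $\Delta$ has a child in $L\setminus\Delta$ or a descendant in $B^*\setminus\Delta$.
\item $(L\setminus\Delta,U'\setminus\Delta)$ is a state, and the elimination returns its terms with heads outside $O$. The sets $B(h)$ and $C(h)$ are unchanged whenever $s\notin C(h)\cup\{h\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The set $B^*$ is the union of the blocks $B$ with $s\in\Fa(B)$. The term of $h$ has the variables $\Fa(B(h))\setminus U$. So every participating head lies in $B^*$, and the top of every block in $B^*$ participates. The variables of the participating terms are therefore $W=\Fa(B^*)\setminus U$.

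(i) Suppose first that $B^*$ is $U'$-closed. Then it is $U$-closed, and Lemma~\ref{lem:closed} gives $\beta(w,W)=C(w)$ for $w\in B^*\setminus U$. Thus (a) holds, and (b) holds at $m\in B^*$ exactly when $s\notin C(m)$. This is automatic when $m\notin O$, since the term of $m$ does not participate. On the other hand, every $o\in L\cap O$ with $s\in C(o)$ lies in $B^*$ above $s$, and violates (b). For $m\in W\setminus B^*$, the set $\Gamma(m,W)$ lies in $\An(B^*)\setminus B^*$. It contains neither $s$ nor, by $U'$-closedness, a child of $s$, so (b) holds at $m$.

Suppose now that a $U'$-edge $e$ joins $b\in B^*$ to $x\in\An(B^*)\setminus B^*$. Take a directed path from $x$ to $B^*$, and let $m$ be its first vertex in $W$. A parent of $B^*$ outside $B^*$ is not in $U$, and so belongs to $W$. Hence $m\notin B^*$, and $m$ heads no participating term. The path from $x$ to $m$ consists of $\overline W$-edges.

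If $e$ is $s\to x$, then $m>s$ and $x\in\Gamma(m,W)$. So $s\in\beta(m,W)$, and (b) fails.

Otherwise $e$ is a $U$-edge. Let $B$ be the block of $b$, let $h$ be its top, and put $w=\max(h,m)$. Every $U$-edge is a $\overline W$-edge, and $B\subseteq\An(W_{\le h})$. Therefore $\Gamma(w,W)\supseteq B\cup\{m\}$. If $w=m$, then $s\in\Fa(B)$ gives $s\le h<m$ and $s\in\beta(m,W)$, so (b) fails. If $w=h$, then $m\in\beta(h,W)$. But $x\notin\An(B)$, because $B$ is $U$-closed, so its descendant $m$ is not in $C(h)\subseteq\An(B)$. Thus (a) fails.

(ii) From $v\in\Delta$ a $U$-path leads to $L\setminus U$. It must end at $s$, so $v\in B^*$. If $v$ had a child in $L\setminus\Delta$, a $U'$-path would lead from $v$ to $L\setminus U'$. If $v$ had a descendant in $B^*\setminus\Delta$, it would have one in $B^*\setminus U'$, and Lemma~\ref{lem:closed}(i), applied to $(L,U')$ and $B^*$, would again give such a path.

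(iii) Every vertex of $U'\setminus\Delta$ has a child in $L\setminus\Delta$. The blocks outside $B^*$ are unchanged, and no edge with tail $s$ touches them. Any other new block $B'$ lies in $B^*\setminus\Delta$. If a $U'$-edge joins $B'$ to $x\in\An(B')$, then $x\in B^*$ by closedness and $x\notin\Delta$ by (ii), so $x\in B'$. The new pair is thus a state.

Let $L'_h$, $B'(h)$ and $C'(h)$ be the sets defined from $(L,U')$. No $L'_h$ contains a vertex of $\Delta$ or a child of one, so these are also the sets of the new state. A participating head $h\ne s$ receives the conditioning set $\beta(h,W\setminus\{s\})$. This equals $C'(h)$, by Lemma~\ref{lem:closed}(ii) applied to $(L,U')$ and $B^*$.

Finally, let $s\notin C(h)\cup\{h\}$, that is, $s\notin\Fa(B(h))$. We have $L'_h\subseteq L_h$, since a $U'$-path through $s$ can be stopped at $s$. We also have $B(h)\subseteq L'_h$, since a $U$-path from $B(h)$ to $(L\setminus U)_{\le h}$ stays in $B(h)$ and so avoids $s$. No edge with tail $s$ touches $B(h)$. Hence $B'(h)=B(h)$ and $C'(h)=C(h)$.
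\end{proof}

\begin{corollary}\label{cor:leaf}
In the same setting, suppose that $s$ has no child in $L$, has no proper descendant in its block, and lies in no $C(o)$ with $o\in L\cap O$. Then $s$ can be eliminated, and $s\in\Delta$.
\end{corollary}

\begin{proof}
Here $B^*$ is the block of $s$, which is $U$-closed. An edge $s\to x$ with $x\in\An(B^*)$ would give $s$ a proper descendant in $B^*$. Having no child in $L$, the vertex $s$ lies in $\Delta$.
\end{proof}

\section{The reachable sets}\label{sec:reach}

An elimination can merge blocks, which may prevent later eliminations. It can also delete vertices from $L$, which may enable them. We now show that all the deletions of a run can be made before any merger. Fix a c-expression with sets $H$, $O$ and $S$.

\begin{definition}\label{def:leaf}
A vertex $v\in L\subseteq H$ is a \emph{leaf} of $L$ in either of two cases:
\begin{enumerate}
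\item $v\in O$, and $v$ is the top of its c-component in $L$;
\item $v\in S$, and $v$ has no child in $L$, has no proper descendant in its c-component in $L$, and lies in no $C_o$ with $o\in L\cap O$.
\end{enumerate}
To \emph{peel} $T\subseteq S$ is to start from $H$ and delete leaves that belong to $T\cup O$, one at a time, for as long as possible. The remaining set is $\core(T)$.
\end{definition}

The condition on descendants in (ii) is the fixability condition of \cite{nested}. A leaf of $L$ is a leaf of every subset of $L$ that contains it, and this makes the core independent of the choices. Indeed, if one peeling ends at $L_1$ and another deletes a vertex of $L_1$, the first such vertex is a leaf of $L_1$, a contradiction.

\begin{lemma}\label{lem:run}
Let a run eliminate $T$, and put $L=\core(T)$ and $U=T\cap L$. Then $(L,U)$ is a state, and the run ends with its terms whose heads are outside $O$. No block has its top in $O$, and every $o\in L\cap O$ satisfies $C(o)=C_o$ and $C_o\cap T=\emptyset$.
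\end{lemma}

\begin{proof}
We follow the run, writing $T$ for the set eliminated so far, and maintain a state $(L,U)$ with three properties:
\begin{enumerate}[label=(\arabic*)]
\item $U=T\cap L$, and the current terms are those of the state with heads outside $O$;
\item $L$ is obtained from $H$ by successively deleting leaves that belong to $T\cup O$;
\item $B(o)=B_o$ and $C_o\cap T=\emptyset$, so that $C(o)=C_o$, for every $o\in L\cap O$.
\end{enumerate}
These hold initially for $(H,\emptyset)$.

At the start, and after each elimination, we delete omitted leaves until none remains. Let $o$ be such a leaf, and $K$ its c-component in $L$. Since $K\subseteq H_{\le o}$ and $B_o=B(o)\subseteq L$, we have $K=B_o$. By (3), $\Fa(K)$ is disjoint from $U$. Hence $K$ is a block with top $o$, and $o$ has no parent in $U$. Deleting $o$ therefore leaves every vertex of $U$ with a child, and changes no other $B(h)$. The blocks into which $K\setminus\{o\}$ splits are $U$-closed, because $K$ is $U$-closed and $o$ is an ancestor of none of them. So we still have a state satisfying (1)--(3). When no omitted leaf remains, no block has its top in $O$.

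Proposition~\ref{prop:step} then applies to the next elimination, and its parts (i) and (iii) preserve (1) and (3). For (2), delete the vertices of $\Delta$ in decreasing order. When the turn of $v$ comes, its proper descendants in $\Delta$ are gone, and its c-component lies in $B^*$. By part (ii) of the proposition, $v$ has no child left and no proper descendant in its c-component. By (3), it lies in no $C_o$ with $o\in L\cap O$. Thus $v$ is a leaf.

At the end there is no omitted leaf, and no vertex of $U$ is a leaf because each has a child in $L$. By (2), $L=\core(T)$.
\end{proof}

\begin{theorem}[Criterion for whole runs]\label{thm:main}
Let $T\subseteq S$ in a c-expression, and put $L=\core(T)$ and $U=T\cap L$. Then $T$ is reachable if and only if
\begin{equation}\label{eq:crit}
\text{every $U$-component of $L$ is $U$-closed,\quad and\quad $U\cap C_o=\emptyset$ for every $o\in L\cap O$.}
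\end{equation}
In that case the variables of $T\setminus L$ in the order of any peeling, followed by those of $U$ in any order, form a run. Every run that eliminates $T$ ends with
\[
\sum_{S\setminus T}\ \prod_{h\in L\setminus(U\cup O)}P\bigl(h\mid C(h)\bigr).
\]
\end{theorem}

\begin{proof}
Necessity and the final expression follow from Lemma~\ref{lem:run}.

Let $s_1,\dots,s_p$ be the summation variables deleted by a peeling of $T$, and suppose that $T_i=\{s_1,\dots,s_i\}$ has been eliminated, with $i<p$. The set from which $s_{i+1}$ was deleted arises by deleting leaves in $T_i\cup O$, so it contains $\core(T_i)$. Hence $\core(T_i)$ is disjoint from $T_i$ and has $s_{i+1}$ as a leaf. By Lemma~\ref{lem:run} the current state is $(\core(T_i),\emptyset)$, and Corollary~\ref{cor:leaf} eliminates $s_{i+1}$. Thus $s_1,\dots,s_p$ is a run, whether or not \eqref{eq:crit} holds.

For every $U_1\subseteq U$, the same peeling shows that $\core(T_p\cup U_1)=L$. Once $T_p\cup U_1$ has been eliminated, the state is therefore $(L,U_1)$. Assume \eqref{eq:crit}. By Proposition~\ref{prop:step}(i), it remains to check that every $U_1$-component $B_1$ of $L$ is $U_1$-closed, for every $U_1\subseteq U$. Let $B$ be the $U$-component that contains $B_1$. A $U_1$-edge joining $B_1$ to $x\in\An(B_1)$ is a $U$-edge joining $B$ to $\An(B)$. So $x\in B\subseteq L$, and hence $x\in B_1$.
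\end{proof}

\begin{example}[all the summations are removable]\label{ex:all}
Consider the graph with the order $a<b<s<a'<b'<x_1<x_2<y_1<y_2$ and the edges
\begin{gather*}
s\to a'\to x_1\to y_1,\qquad s\to b'\to x_2\to y_2,\qquad a\to x_2,\qquad b\to x_1,\\
a'\leftrightarrow a\leftrightarrow y_1,\qquad b'\leftrightarrow b\leftrightarrow y_2.
\end{gather*}
With $H=V\setminus\{x_1,x_2\}$ and $O=\emptyset$, take the c-expression
\[
\sum_{a,b,s,a',b'}P(a)P(b)P(s)P(a'\mid a,s)P(b'\mid b,s)P(y_1\mid a,s,a',x_1)P(y_2\mid b,s,b',x_2).
\]
LHI fail on $b'$ and $a'$ and then eliminate $s$, which merges $H$ into one block. Each remaining summation variable has a child $x_i$ that is an ancestor of this block, so four summations stay. Peeling deletes $a,b,a',b',s$ in this order, and gives $P(y_1\mid x_1)P(y_2\mid x_2)$.

This expression occurs in an output of ID. Add two last vertices $v<y_3$, with $s\leftrightarrow v\to y_3$ and bidirected edges from $y_3$ to $s$, $y_1$ and $y_2$. For the effect on $y_1,y_2,y_3$ of all the other variables, ID executes lines 7, 2 and 6. The numerator of the factor of $y_2$ is the expression above, once the terms of $y_3$ and $v$ have summed to one.
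\end{example}

\section{The procedure}\label{sec:proc}

Algorithm~\ref{alg} follows the two phases of Theorem~\ref{thm:main}. Its argument $T$ is the set of variables that one wishes to eliminate, for instance $S$. It never restarts, and it writes the terms only once, at the end.

\begin{algorithm}[htbp]
\caption{Elimination of variables of $T\subseteq S$ from a c-expression.}\label{alg}
\begin{algorithmic}[1]
\Function{Eliminate}{$H,O,S,T,G$}
\State $L\gets H$;\quad $U\gets\emptyset$
\While{$L$ has a leaf $v\in T\cup O$}
\State $L\gets L\setminus\{v\}$
\EndWhile
\For{$s\in T\cap L$}
\State $B^*\gets$ the $(U\cup\{s\})$-component of $s$ in $L$
\If{$B^*$ is $(U\cup\{s\})$-closed \textbf{and} $s\notin C_o$ for all $o\in L\cap O$}
\State $U\gets U\cup\{s\}$
\EndIf
\EndFor
\State $T^*\gets(T\setminus L)\cup U$
\State \Return $\sum_{S\setminus T^*}\prod_{h\in L\setminus(U\cup O)}P(h\mid C(h))$
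\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Soundness and completeness]\label{thm:proc}
On every c-expression, and so on every atomic expression of ID, Algorithm~\ref{alg} runs in time $O(n^3)$ and returns an expression equal to its input. The set $T^*$ is maximal under inclusion among the reachable subsets of $T$. In particular, $T^*=T$ if and only if some sequence of eliminations by joins and insertions eliminates $T$.
\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{thm:main}, the first loop describes a run, and every set between $T\setminus L$ and $T$ has core $L$. The test in the second loop is then that of Proposition~\ref{prop:step}(i) for the current state. So the output is the result of a run that eliminates $T^*$, and it equals the input.

Suppose that $T_1$ is reachable and $T^*\subsetneq T_1\subseteq T$. Then $\core(T_1)=L$, and by Theorem~\ref{thm:main} the variables of $T_1\cap L$ can be eliminated in any order after the peeling. Any $s\in T_1\setminus T^*$ would therefore have passed its test, a contradiction.

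The ancestor relation is computed once, in time $O(n^3)$. Finding a leaf, testing a variable and computing one conditioning set each take time $O(n^2)$, and each is done $O(n)$ times.
\end{proof}

The completeness result of LHI is the case $|T|=1$. With $T=S$, the procedure removes all the summations whenever some order does.

\section{Optimal runs}\label{sec:opt}

A maximal reachable set need not be a largest one, as \eqref{eq:intro} shows. Let $r$ be the least number of summations that a run can leave, and call a run \emph{optimal} if it leaves $r$. For any c-expression, trying the sets $S\setminus T$ by increasing size finds an optimal run in time $O((k+1)^rn^3)$. For the outer summation of ID we can do much better.

Call a c-expression \emph{leafless} if $O=\emptyset$ and $H$ has no leaf. For an identifiable query $P(Y\mid\hat X)$, let $D$ be as in Section~\ref{sec:setting}. Its \emph{outer expression} is the c-expression in which $H$ is the union of the closed c-components of $D$, $O=\emptyset$, and
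\[
S=H\setminus\bigl(Y\cup\Pa(D\setminus H)\bigr).
\]
These are the outer summation variables that are neither members nor parents of the c-components treated by line~7. When line~7 is not used, the outer expression is the whole output of ID. Each $s\in S$ has a child in $D$, and hence in $H$, so outer expressions are leafless.

\begin{definition}
An \emph{exit} of a leafless expression is an edge $h\leftrightarrow x$ with $h\in H$, or an edge $s\to x$ with $s\in S$, where $x\notin H$. The \emph{network} $\mathcal N$ is an undirected graph with one node for each summation variable, each c-component of $H$ and each exit. Its edges join
\begin{itemize}[nosep]
\item a variable $s$ to every c-component $B$ with $s\in\Fa(B)$;
\item an exit $h\leftrightarrow x$ to the c-component of $h$, and an exit $s\to x$ to the variable $s$.
\end{itemize}
An exit into $x$ and a c-component $B$ form a \emph{pair} if $x\in\An(B)$. A set $Z\subseteq S$ is a \emph{multicut} if no pair is connected in $\mathcal N-Z$.
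\end{definition}

\begin{theorem}[Runs and multicuts]\label{thm:cut}
In a leafless expression, some run leaves exactly the summations over $Z$ if and only if $Z$ is a multicut. The variables of $S\setminus Z$ can then be eliminated in any order.
\end{theorem}

\begin{proof}
Let $T=S\setminus Z$. Since $\core(T)=H$, Theorem~\ref{thm:main} says that $T$ is reachable, in any order, exactly when every $T$-component of $H$ is $T$-closed.

Two c-components are connected in $\mathcal N-Z$ exactly when they lie in the same $T$-component of $H$. The $T$-edges that leave a $T$-component are the exits connected in $\mathcal N-Z$ to its c-components. Such an exit, into $x$, violates closedness exactly when $x\in\An(B)$ for one of these c-components $B$. This is the same as saying that a pair is connected.
\end{proof}

\begin{corollary}\label{cor:opt}
\leavevmode
\begin{enumerate}
\item For every leafless expression, an optimal run can be found in time $r^{O(r)}n^{O(1)}$.
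\item For the outer expression of a query with one treatment, an optimal run can be found by one maximum flow computation. The same holds for minimising the total weight of the remaining variables, with nonnegative rational weights.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The problem of separating given pairs in an undirected graph by deleting at most $p$ vertices is fixed-parameter tractable \cite{mr,bdt}, and can be solved in time $p^{O(p)}$ times a polynomial \cite[Theorem~1]{chu}. To protect the nodes outside $S$, replace each by $p+1$ copies with the same neighbours, and each pair by all the pairs of its copies. A solution of size at most $p$ spares a copy of every such node, so its members in $S$ form a multicut. Conversely, every multicut remains a solution. Try $p=0,1,\dots$ in turn.

(ii) Let $x_0$ be the treatment. By the definitions of $H$ and $S$, every exit leads to a vertex $x\notin D$. Every directed path from $x$ to $D$ contains $x_0$, since otherwise $x$ would belong to $D$. Thus $x\in\An(B)$ if and only if $x\in\An(x_0)$ and $x_0\in\An(B)$. The pairs therefore form a product $\mathcal A\times\mathcal B$, and the multicuts are the subsets of $S$ that separate $\mathcal A$ from $\mathcal B$. A lightest one is a minimum vertex cut, with infinite capacity on the nodes outside $S$.
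\end{proof}

If each variable is weighted by the logarithm of its number of values, the weight of a multicut is the logarithm of the number of summands that remain.

\begin{example}[the example of LHI]
In \cite[Example~A.1]{lhi}, the summation variables are $v_0,v_1,v_2,v_4$, and the c-components are $B=\{v_0,v_1,v_2,v_3\}$ and $B'=\{v_4,v_6\}$. The only exit is $v_2\to v_5$, and it is paired with $B'$. In the network, $v_2$ links this exit to $B$, each of $v_0$ and $v_1$ links $B$ to $B'$, and $v_4$ is adjacent only to $B'$. The minimal multicuts are $\{v_0,v_1\}$ and $\{v_2\}$. These are the two outcomes found there by trying different orders. Theorem~\ref{thm:cut} shows that every run which cannot be continued ends with one of them, and the maximum flow selects the second.
\end{example}

The next theorem shows that the hypotheses of Corollary~\ref{cor:opt} and Theorem~\ref{thm:proc} cannot be dropped, under the usual assumptions of complexity theory. ETH denotes the exponential time hypothesis \cite{ipz}.

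\begin{theorem}[Lower bounds]\label{thm:hard}
\leavevmode
\begin{enumerate}
\item Computing $r$ is NP-hard for outputs of ID with two treatments, one outcome and no bidirected edges.
\item For c-expressions, deciding whether $r\le p$ is W[1]-hard with parameter $p$. Under ETH it cannot be done in time $f(p)\,n^{o(p)}$ for any computable $f$.
\item For arbitrary atomic expressions with minimal terms, deciding whether $r=0$ is NP-complete. Under ETH it cannot be done in time $2^{o(k)}n^{O(1)}$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) match the bounds $O((k+1)^rn^3)$ and $2^kn^{O(1)}$ up to constants in the exponents. We do not claim that the expressions constructed for these two parts are outputs of ID.

\section{Conclusion}

On the atomic expressions of ID, completeness with respect to joins and insertions holds for whole runs. Once the variables to be eliminated are chosen, a successful order is obtained by peeling first, if any successful order exists. Choosing as many variables as possible is harder. For the outer summation it is a multicut problem, which is polynomial for one treatment and NP-hard for two.

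Like the theorem that they extend, these results concern eliminations by joins and insertions within one atomic expression. We do not address the conjecture of \cite{lhi} on rewritings of other kinds, nor rewritings that introduce new summation variables.

\appendix
\section{Proofs of the lower bounds}

\subsection{Two treatments}

Let $J$ be an undirected graph with $\nu$ vertices, $\mu$ edges and three terminals $a,b,c$. It is NP-hard to compute the least number $\gamma$ of edges whose removal separates the terminals from one another \cite{dahl}. Put $N=\nu+1$, and construct $G$ as follows.
\begin{itemize}[nosep]
\item Every vertex of $J$ is a parent of a new vertex $y$.
\item The two ends of each edge of $J$ receive $N$ new common parents, the \emph{copies} of that edge.
\item There are two treatments, with $x_1\to b$, $x_1\to c$ and $x_2\to c$.
\item The vertices $a,x_1$ receive $N(\mu+1)$ new common parents, and so do $b,x_2$.
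\end{itemize}
For $P(y\mid\hat x_1,\hat x_2)$, ID returns the outer expression with $H=V\setminus\{x_1,x_2\}$ and $S=H\setminus\{y\}$. The c-components are singletons. Exits into $x_1$ are paired with $\{b\},\{c\},\{y\}$, and exits into $x_2$ with $\{c\},\{y\}$.

Delete from $\mathcal N$ the variables that are vertices of $J$, and the copies of the edges in an optimal cut. This isolates $\{y\}$ and separates $\{a\},\{b\},\{c\}$. The exits into $x_1$ remain attached to $\{a\}$ and those into $x_2$ to $\{b\}$, so we have a multicut. Hence $r\le N\gamma+\nu<N(\mu+1)$.

A smallest multicut $Z$ therefore spares a common parent of $a,x_1$ and one of $b,x_2$. It must then separate $\{a\},\{b\},\{c\}$ from one another. So the edges of $J$ all of whose copies lie in $Z$ separate the terminals, and $r\ge N\gamma$. Thus $\gamma=\lfloor r/N\rfloor$, which proves Theorem~\ref{thm:hard}(i).\qed

\subsection{Expressions with leaves}

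We reduce from Multicoloured Independent Set. A graph $J$ has $\kappa$ classes, each with vertices numbered $1,\dots,N$, and its edges join different classes. The task is to choose pairwise nonadjacent vertices, one from each class. The problem is W[1]-hard, and under ETH it has no $f(\kappa)N^{o(\kappa)}$ algorithm \cite[Chapters~13 and~14]{cygan}.

For each class, take a separate copy of the graph
\begin{gather*}
y_{i-1}\leftarrow a_i\to y_i,\qquad p_i\leftrightarrow y_{i-1},\qquad q_i\leftrightarrow y_i\qquad(1\le i\le N),\\
p_1\to\dots\to p_N\to x\to y_0,\qquad q_N\to\dots\to q_1\to x'\to y_N,\qquad y_0\leftrightarrow x''\to y_N.
\end{gather*}
For each edge of $J$, joining vertex $i$ of one class to vertex $j$ of another, add a separate chain
\[
u\leftrightarrow d_0\leftrightarrow g_1\leftrightarrow d_1\leftrightarrow g_2\leftrightarrow d_2\leftrightarrow g_3\leftrightarrow d_3\leftrightarrow g_4\leftrightarrow d_4\leftrightarrow u',
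\]
with new vertices $t,t'$ and edges $d_0\to t'\to u'$ and $d_l\to t\to u$ for $1\le l\le4$. Add $g_1\to p_i$ and $g_2\to q_i$ in the first class, and $g_3\to p_j$ and $g_4\to q_j$ in the second.

Let $S$ consist of the vertices named $a,p,q,d,g$. Let $H$ consist of these and the vertices named $y,u,u'$, and let $O=\emptyset$. The only bidirected edges leaving $H$ are the edges $y_0\leftrightarrow x''$, and $x''$ is not an ancestor of the c-component $\{y_0,p_1\}$. So this is a c-expression. We show that $r\le3\kappa$ exactly when $J$ has a solution.

Suppose that a run leaves at most $3\kappa$ summations, with final state $(L,U)$. A vertex with a child in $L$ is never peeled, so every $a_i$ lies in $L$. In each class some $a_i$ is not eliminated, since otherwise $y_0$ and $y_N$ would share a block, and $y_0\leftrightarrow x''\to y_N$ would violate closedness. Closedness at $y_0$ gives $p_1\in L$. Following children in $L$, we find that some $p_j$ is not eliminated, and symmetrically that some $q_j$ is not. These account for all the remaining summations.

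Select vertex $i$ of a class if $a_i$ remains. Then $y_{i-1}$ is in the block of $y_0$ and $y_i$ is in the block of $y_N$, so closedness gives $p_i,q_i\in L$. If two selected vertices were adjacent, the four vertices $g_l$ of their chain would lie in $L$. The vertices $d_l$ are eliminated and have no child in $H$, so they are all peeled. But the first to be peeled has the whole chain as its c-component, including its descendant $u$ or $u'$. This is a contradiction.

Conversely, take a solution, and let $T$ consist of all of $S$ except $a_i,p_i,q_i$ for the selected $i$ of each class. Peel $p_N,\dots,p_{i+1}$ and $q_1,\dots,q_{i-1}$, and then every $g_l$ whose child is gone. Both $p_j$ and $q_j$ remain only for $j=i$, so every chain loses some $g_l$. We can therefore peel $d_0$, and then $d_1,\dots,d_4$, in every chain. Each remaining vertex of $T$ has a child left, so this is the core.

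Its blocks are the singletons $\{u\},\{u'\},\{a_i\}$ and, in each class, the two sets
\[
\{y_0,\dots,y_{i-1},a_1,\dots,a_{i-1},p_1,\dots,p_i\},\qquad
\{y_i,\dots,y_N,a_{i+1},\dots,a_N,q_i,\dots,q_N\},
\]
each together with its parents named $g$. The $U$-edges leaving the first set end at $x''$ or at vertices named $q$ or $d$. Those leaving the second end at vertices named $p$ or $d$. Those leaving $u$ and $u'$ end at $d_0$ and $d_4$ respectively, and none leaves $a_i$. No such end is an ancestor of the block concerned. By Theorem~\ref{thm:main}, $T$ is reachable, which proves Theorem~\ref{thm:hard}(ii).\qed

\subsection{Arbitrary minimal terms}

A run can be checked in polynomial time, so the problem is in NP. Take a 3-CNF formula with $\nu$ variables and $\mu$ clauses. For each of the $2\nu$ literals $\ell$, with negation $\bar\ell$, create the edges
\[
a_\ell\to c_\ell,v_\ell,w_\ell,z_\ell,\qquad v_\ell\leftrightarrow y_\ell,\qquad w_\ell\to x_\ell\to y_\ell,\qquad v_\ell\to w_{\bar\ell}.
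\]
For each clause $j$, with literals $\ell_1,\ell_2,\ell_3$, create
\[
q_j\leftrightarrow p_{j1}\leftrightarrow p_{j2}\leftrightarrow p_{j3}\leftrightarrow y'_j,\qquad q_j\to x'_j\to y'_j,\qquad p_{ji}\to c_{\ell_i}.
\]
Finally add a vertex $x_0$, with $z_\ell\to x_0\to q_j$ and $z_\ell\to q_j$ for all $\ell$ and $j$. Order the vertices by type, as $p,a,c,v,w,x_\ell,y_\ell,z,x_0,q,x',y'$.

Let $H$ contain all the vertices except $x_\ell,x_0,x'_j$, let $S$ be $H$ without the vertices $y_\ell,y'_j$, and let $O=\emptyset$. No bidirected edge leaves $H$, so this defines a c-expression $E$. Form $E'$ from $E$ by replacing each term $P(z_\ell\mid a_\ell)$ with
\[
P(z_\ell\mid K_\ell),\qquad K_\ell:=\Fa(\{c_\ell,v_\ell,w_\ell,y_\ell\})\setminus\{a_\ell\}.
\]
This is the term of $z_\ell$ in the state $(H,\{a_\ell\})$, so it is minimal. Call $\ell$ \emph{locked} as long as neither $a_\ell$ nor $z_\ell$ has been eliminated.

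\medskip\noindent\emph{The runs of $E'$ are the runs of $E$ that eliminate no variable of $K_\ell$ while $\ell$ is locked.}
We prove this by induction, together with the following statement: after a common run, the two expressions differ only in the terms of $z_\ell$ for locked $\ell$. While $\ell$ is locked, these terms and those containing $a_\ell$ have never participated, so they are the initial ones. There are four cases for the next variable $s$.
\begin{itemize}
\item Let $s\in K_\ell$ with $\ell$ locked. Then $s$ occurs with $a_\ell$ in the term of $c_\ell$, $v_\ell$ or $w_\ell$. In $E'$ the term of $z_\ell$ participates and lacks its parent $a_\ell\in W$, so (a) fails.
\item Let $s=a_\ell$ with $\ell$ locked. In $E$ we have $B^*=\{a_\ell,c_\ell,v_\ell,w_\ell,y_\ell,z_\ell\}$, and no $U'$-edge leaves this set. The elimination succeeds and gives $z_\ell$ the conditioning set $K_\ell$. In $E'$ the participating terms are the same, except that $z_\ell$, the top of $W$, is absent. So the elimination succeeds there too, with the same result for the other heads.
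\item Let $s=z_\ell$. If some $q_j$ lies in $L$, the term of the top of its block contains $z_\ell$ and $x_0$, so (b) fails at $x_0$ in both expressions. Otherwise $z_\ell$ occurs only in its own term, which sums to one in both.
\item In all other cases the two expressions have the same participating terms.
\end{itemize}

\noindent\emph{A satisfying assignment gives a run that eliminates $S$.}
First eliminate $a_\ell$ for every true literal. Then apply Corollary~\ref{cor:leaf} to the following variables, in order:
\begin{enumerate}[label=\arabic*.]
\item $c_\ell$ for every true $\ell$, followed by its parents $p_{ji}$;
\item every $q_j$, which no longer shares a block with $y'_j$;
\item every $z_\ell$, followed by the remaining $c_\ell$ and then the remaining $p_{ji}$;
\item for each true $\ell$, the variables $w_{\bar\ell},v_\ell,w_\ell,v_{\bar\ell},a_{\bar\ell}$.
\end{enumerate}
In the last step, $w_{\bar\ell}$ is a block by itself, and deleting $v_\ell$ separates $w_\ell$ from $y_\ell$. Until all the $z_\ell$ are gone, the run eliminates no variable of $K_\ell$ for a false $\ell$. It is therefore a run of $E'$.

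\medskip\noindent\emph{A run that eliminates $S$ gives a satisfying assignment.}
View the run as a run of $E$. Call $\ell$ \emph{chosen} if $a_\ell$ is eliminated before every vertex named $z$. By the third case above, all the $q_j$ leave $L$ before any $z$ is eliminated. By Proposition~\ref{prop:step}(ii), $q_j$ cannot leave while it shares a block with its descendant $y'_j$. So some $p_{ji}$ has been eliminated earlier. Its literal was then unlocked, and is therefore chosen. Thus every clause contains a chosen literal.

Suppose that both $\ell$ and $\bar\ell$ are chosen. At the end of the run $L$ contains no summation variable, since the vertices $y_\ell,y'_j$ have no parent in $H$. Consider the first step at which one of $v_\ell,w_\ell,v_{\bar\ell},w_{\bar\ell}$ leaves $L$. No vertex leaves while one of its children stays, so $w_\ell$ or $w_{\bar\ell}$ leaves at this step. By symmetry, let it be $w_\ell$.

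Since $w_\ell\in K_\ell$ and $\ell$ is chosen, $a_\ell$ was eliminated at an earlier step. It is still in $L$, as a parent of $w_\ell$. Hence $w_\ell\leftarrow a_\ell\to v_\ell\leftrightarrow y_\ell$ lies in one block. But $y_\ell$ is a descendant of $w_\ell$ that stays in $L$, contrary to Proposition~\ref{prop:step}(ii). The chosen literals are therefore consistent, and they extend to a satisfying assignment.

This proves NP-completeness. We have $k=10\nu+4\mu$, and under ETH there is no $2^{o(\nu+\mu)}$ algorithm for 3-SAT \cite{ipz}. Theorem~\ref{thm:hard}(iii) follows.\qed

\end{document}
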